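# Minimax Sample Sizes for Sparse log–log Interaction Models of Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions among the parts of a composition can be modeled by densities on the simplex whose logarithm is quadratic in the log-proportions. Yu, Drton and Shojaie treat these models under three conditions that ensure a proper density, and their analysis suggests that polylogarithmically many observations recover the interaction graph on $m$ parts. We determine the minimax sample size under each condition, for models with bounded parameters, degrees at most a fixed $d\ge5$, and nonzero interactions of size at least $\kappa$, where $\kappa\le1/60$. For large $m$, its order is $m^4/\kappa^2$ under the condition that includes the logistic normal distributions, and $m^2/\kappa^2$ under the one that includes the Dirichlet distributions. If the interaction matrix is instead positive definite, no finite sample size suffices once $m\ge4$. On the union of the first two classes, a bound $\psi$ on the sub-exponential norms of the log-proportions gives the exact order $\psi^4/\kappa^2$, for $\psi$ between a constant multiple of $\log m$ and $m$. The lower bounds hold for all estimators, and the upper bounds need no eigenvalue or irrepresentability condition.

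## 1 Introduction

A composition, such as a vector of relative microbial abundances, is a point of the simplex
$$\Delta=\{x\in\mathbb R^m: x\succ0,\ \mathbf 1^\top x=1\}.$$
Yu, Drton and Shojaie (2021), henceforth YDS, introduce power interaction models on $\Delta$ and estimate them by regularized score matching. Their main example is the *log–log model*
$$p_{\mathbf K,\eta}(x)\propto\exp\Big(-\tfrac12\log x^\top\mathbf K\log x+\eta^\top\log x\Big),\qquad x\in\Delta,\tag{1.1}$$
whose interaction graph is the off-diagonal support of the symmetric matrix $\mathbf K$. For $\mathbf K\mathbf 1=0$ this is the $A^{m-1}$ model of Aitchison (1985). It contains the Dirichlet family and extends the logistic normal family by one parameter.

Corollary 8 of YDS bounds the sample size for graph recovery in terms of $\psi=\max_j\|\log X_j\|_{\psi_1}$. The authors summarize the bound as being of order $\psi^2\log m$, and they expect $\psi$ to grow like a small power of $\log m$. They leave a full account of the sample complexity as an open problem.

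We show how small the sample size can be made by any method. Consider models with bounded parameters, degrees at most a fixed $d\ge5$, and nonzero interactions of size at least $\kappa\in(0,1/60]$. For large $m$, the three normalizability conditions in Theorem 4 of YDS lead to three different answers (Theorem 6).

| Condition | Order of the minimax sample size |
|---|---|
| (I) $\mathbf K$ positive definite | $\infty$ |
| (II) $\mathbf K\mathbf 1=0$, $\mathbf K_{-k,-k}$ positive definite for some $k$, $\mathbf 1^\top\eta+m\ge0$ | $m^4/\kappa^2$ |
| (III) $\mathbf K\mathbf 1=0$, $\mathbf K$ positive semi-definite, $\eta\succ-\mathbf 1$ | $m^2/\kappa^2$ |

Among the models that satisfy (II) or (III), a bound $\psi\ge C_0\log m$ on the sub-exponential norms gives the order $\min\{\psi,m\}^4/\kappa^2$ (Theorem 7). The order $\kappa^{-2}\log m$ is restored for those that are logistic normal or have only attractive interactions (Corollary 8). The formal bound of YDS also involves the norm of an inverse Gram matrix and an irrepresentability constant. Our results do not contradict that bound, but they show that these quantities cannot be treated as constants.

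The closest earlier results concern Gaussian graphical models. For fixed degree, Wang et al. (2010) prove a lower bound of order $\kappa^{-2}\log m$, and Misra et al. (2020) attain it without any condition number bound. Kelner et al. (2020) give efficient algorithms for the attractive case. On the positive orthant, the kernel (1.1) under (I) is log-normal, so the bound of Misra et al. applies to it. The first row of the table is therefore caused by the sum-to-one constraint alone.

For compositional data, Zhang et al. (2023) obtain optimal rates for a different target, the precision matrix of latent log-abundances. Scealy et al. (2024) and Ostner et al. (2026) develop further score matching methods on the simplex. The recovery guarantees of Smedira et al. (2026) and Fan et al. (2026) concern full-dimensional domains. We know of no published minimax rate for the classes above.

**Outline of the Paper.** Section 2 defines the model classes and a quantity, the load, that controls their difficulty. Section 3 constructs the examples behind the lower bounds, and Section 4 gives the estimator behind the upper bounds. The theorems are in Section 5 and a discussion is in Section 6. All proofs are in Appendix A.

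**Notation.** Logarithms of vectors are taken coordinatewise, and $\ell=\log x$. We write $\mathbf K=(\kappa_{jk})$, $e_j$ for the $j$th unit vector, and $\|\cdot\|_\infty$ for the largest absolute entry. As in YDS, $\|V\|_{\psi_1}=\sup_{q\ge1}(\mathbb E|V|^q)^{1/q}/q$. Total variation distance is $\mathrm{TV}$, and $\sigma(u)=1/(1+e^{-u})$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the bounds $d$ and $B$ of Section 2.1. Constants $c_m,C_m$ may also depend on $m$.

## 2 log–log Models on the Probability Simplex

### 2.1 Sparse Model Classes

Put
$$\beta=\eta+\mathbf 1,\qquad\theta=\mathbf 1^\top\beta.$$
Under (II), the logistic normal distributions are those with $\theta=0$. The interaction graph has edge set $E(\mathbf K)=\{\{j,k\}:j\ne k,\ \kappa_{jk}\ne0\}$, and $\mathrm{nb}(j)$ is the set of neighbors of $j$. An edge is *attractive* if $\kappa_{jk}<0$ and *repulsive* otherwise.

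Given $d\ge1$, $B\ge1$ and $\kappa>0$, we assume:

- (B.1) every node has at most $d$ neighbors;
- (B.2) $\|\mathbf K\|_\infty\le B$ and $\|\beta\|_\infty\le B$;
- (B.3) $|\kappa_{jk}|\ge\kappa$ for every edge $\{j,k\}$.

Let $\mathcal M_{\rm I}$, $\mathcal M_{\rm II}$ and $\mathcal M_{\rm III}$ be the sets of models (1.1) that satisfy (B.1)–(B.3) and the respective condition in the table. Their densities are proper by Theorem 4 of YDS. Write $\mathcal A=\mathcal M_{\rm II}\cup\mathcal M_{\rm III}$. We put no lower bound on the nonzero eigenvalues of $\mathbf K$, as that would exclude even the Laplacian of a long path.

**Definition 1.** The *minimax sample size* $n^*(\mathcal M)$ is the least $n$ for which some, possibly randomized, estimator based on $n$ independent observations returns $E(\mathbf K)$ with probability at least $3/4$ under every model in $\mathcal M$. It is $\infty$ if no such $n$ exists.

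### 2.2 Loads

Let $\nu(dx)=dx/\prod_jx_j$. A *log-contrast* is a linear function of $\ell$ whose coefficients sum to zero. In any coordinate system of $m-1$ linearly independent log-contrasts, $\nu$ is a multiple of Lebesgue measure. The model (1.1) has $\nu$-density proportional to $\exp(-\frac12\ell^\top\mathbf K\ell+\beta^\top\ell)$.

Let $\tau_j^sx$ be the composition obtained by multiplying $x_j$ by $e^s$ and renormalizing.

**Definition 2.** For a model in $\mathcal A$, the *load* of node $j$ is $f_j=\theta\,\mathbb EX_j$.

A Dirichlet distribution has $f_j=\beta_j$. In general, the load limits how concentrated a part can be.

**Lemma 1.** *For every model in $\mathcal A$, every $j$ and every $s\in\mathbb R$,*
$$f_j=\beta_j-\sum_k\kappa_{jk}\,\mathbb E\log X_k,\qquad \mathrm{TV}(\tau_j^sX,X)\le\frac{|s|}2\sqrt{\kappa_{jj}+f_j}.$$

**Lemma 2.** *A model in $\mathcal A$ satisfies $\max_jf_j\le BF$ for each of the following values of $F$:*

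- *(a) $F=m$;*
- *(b) $F=1+(d+1)\max_k\|\log X_k\|_{\psi_1}$;*
- *(c) $F=3\sqrt m$, if (III) holds;*
- *(d) $F=2$, if $\theta=0$ or all edges are attractive.*

## 3 Models with a Hidden Edge

### 3.1 Two Dominant Parts

A concentrated Dirichlet distribution is close to a logistic normal one (Aitchison and Shen, 1980). We use this to conceal an edge by a change in $\beta$. The main work is to produce such concentration from bounded parameters on a graph of bounded degree.

Define
$$t=\ell_1-\ell_2,\qquad\bar\ell=\frac{\ell_1+\ell_2}2,\qquad z_j=\ell_j-\bar\ell\quad(j\ge3),\qquad R=\frac{\sum_{j\ge3}e^{z_j}}{2\cosh(t/2)}.$$
The constraint $\sum_jx_j=1$ reads $e^{-\bar\ell}=2\cosh(t/2)(1+R)$. If $\mathbf K\mathbf 1=0$ and $\beta_1=\beta_2$, then $(t,z)$ has Lebesgue density proportional to
$$\exp\Big(-\tfrac12\ell^\top\mathbf K\ell+\sum_{j\ge3}\beta_jz_j\Big)\cosh(t/2)^{-\theta}(1+R)^{-\theta}.\tag{3.1}$$
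When $\kappa_{12}=0$, define the *twin* of the model by
$$\mathbf K'=\mathbf K+\kappa(e_1-e_2)(e_1-e_2)^\top,\qquad\beta'=\beta-2\kappa(e_1+e_2).\tag{3.2}$$
The twin has the extra edge $\{1,2\}$. Its density relative to the original model is proportional to
$$e^{-\kappa D(t)}(1+R)^{4\kappa},\qquad D(t)=\frac{t^2}2-4\log\cosh\frac t2.\tag{3.3}$$
Since $u^2/2-u^4/12\le\log\cosh u\le u^2/2$, we have $0\le D(t)\le t^4/48$. This fourth-order cancellation is the source of the fourth powers in our rates.

**Lemma 3.** *Let $0<\kappa\le1/60$, and let $\theta$ exceed a sufficiently large absolute constant. Under a probability measure $\Pi$, let $T$ have density $\varphi_\theta(t)\propto e^{-t^2/240}\cosh(t/2)^{-\theta}$, and let $R\ge0$ satisfy $\mathbb E_\Pi R^2\le\theta^{-4}$. Define probability measures by*
$$dP\propto(1+R)^{-\theta}\,d\Pi,\qquad dP'\propto e^{-\kappa D(T)}(1+R)^{4\kappa-\theta}\,d\Pi.$$
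*Then $P\le2\Pi$, $P'\le2\Pi$, and $\mathrm{TV}(P^n,P'^n)\le C\kappa\sqrt n/\theta^2$.*

### 3.2 Three Examples

We specify $\mathbf K$ through its quadratic form. For a power of two $L$, *attaching a tree with $L$ leaves* to a node means joining that node to the root of a complete binary tree on $2L-1$ new nodes. All edges created in this way are called *tree edges*.

**Example 1 (condition (I)).** For $m\ge4$ and $0<\epsilon\le1$, let $60\beta=-2e_4$ and
$$60\,\ell^\top\mathbf K\ell=\sum_{i=1}^2\big[(\ell_i+\ell_3-\ell_4)^2+\ell_i^2\big]+2\big(\ell_3-(1+\epsilon)\ell_4\big)^2+\sum_{j\ge5}\ell_j^2.$$
Let $P$ be this model. Let $P'$ have the matrix $\mathbf K'$ from (3.2) and the same $\beta$.

**Example 2 (condition (II)).** Let $L$ be a power of two with $200\log m\le L\le m/5$. Attach a tree with $L$ leaves to node 3 and another to node 4. Set $60\beta_j=10$ on the leaves of the first, $60\beta_j=-8$ on the leaves of the second, and $\beta_j=0$ elsewhere. Arrange the remaining $m-4L-2$ nodes in a binary tree of depth at most $\log_2m$, with its root joined to a leaf of the second tree. These edges also count as tree edges. Let
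$$60\,\ell^\top\mathbf K\ell=\sum_{i=1}^2\big[2(\ell_3-\ell_i)^2-(\ell_4-\ell_i)^2\big]+6(\ell_3-\ell_4)^2+20\sum_{\text{tree edges}}(\ell_j-\ell_k)^2.$$
Let $P$ be this model and $P'$ its twin.

The only repulsive edges are $\{1,4\}$ and $\{2,4\}$, and they make the first four nodes act as a lever. One tree pulls node 3 up, the other pulls node 4 down, and nodes 1 and 2 are lifted far above all others. These two then carry almost the whole load $\theta=L/30$.

**Example 3 (condition (III)).** Let $L$ be the largest power of two with $L\le\sqrt m/4$, let $N=\lfloor(m-2L-4)/3\rfloor$, and let $0<\epsilon\le1/2$. Take nodes $1,\dots,5$, a tree with $L$ leaves attached to node 3, and $N$ triples of nodes $(a_i,b_i,c_i)$. Join the at most two remaining nodes by tree edges to one of the $L$ leaves. With $c_0=4$, let
$$\begin{aligned}60\,\ell^\top\mathbf K\ell={}&\sum_{i=1}^2(\ell_3-\ell_i-\ell_4+\ell_5)^2+2\big(\ell_5-\ell_4+\epsilon(\ell_4-\ell_3)\big)^2+20\sum_{\text{tree edges}}(\ell_j-\ell_k)^2\\&+\sum_{i=1}^N\big[(\ell_{c_i}-\ell_{c_{i-1}})^2+(\ell_{a_i}+\ell_{b_i}-2\ell_{c_i})^2\big].\end{aligned}$$
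Let $\beta=\beta^0+\epsilon^2\mathbf 1$, where $\beta_j^0=1/6$ on nodes 1, 2 and the $L$ leaves, and $\beta_j^0=0$ elsewhere. Let $P$ be this model and $P'$ its twin.

A positive $\beta$ cannot pull any node down, so this example uses entropic repulsion instead. Each pair $(\ell_{a_i},\ell_{b_i})$ has more room to spread when $\ell_{c_i}$ is low.

**Lemma 4.** *Let $d\ge5$, $B\ge1$ and $0<\kappa\le1/60$. In (b) and (c), let $m$ exceed a sufficiently large absolute constant.*

- *(a) In Example 1, $P,P'\in\mathcal M_{\rm I}$ and $\mathrm{TV}(P,P')\to0$ as $\epsilon\to0$.*
- *(b) In Example 2, $P,P'\in\mathcal M_{\rm II}$ and $\mathrm{TV}(P^n,P'^n)\le C\kappa\sqrt n/L^2$. Both models satisfy $\max_j\|\log X_j\|_{\psi_1}\le C_1L$ for an absolute constant $C_1\ge5$.*
- *(c) In Example 3, $P,P'\in\mathcal M_{\rm III}$ and $\limsup_{\epsilon\to0}\mathrm{TV}(P^n,P'^n)\le C\kappa\sqrt n/m$ for every $n$.*

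## 4 Estimation for $A^{m-1}$ Models

The estimator combines two known ideas. One is to remove the normalizing constant by classifying data against perturbed data (Gutmann and Hirayama, 2011; Ceylan and Gutmann, 2018). The other is the minimum distance criterion of Yatracos (1985).

Suppose that $\max_jf_j\le BF$ for a known $F\ge1$, and set
$$\rho=10^{-3}(BF)^{-1/2},\qquad r(u)=\log\big(1+(e^\rho-1)u\big).$$
Fix a node $j$ and draw independent fair labels $I^{(i)}\in\{0,1\}$. Let $\tilde X^{(i)}=X^{(i)}$ if $I^{(i)}=1$, and $\tilde X^{(i)}=\tau_j^{-\rho}X^{(i)}$ otherwise. The log-odds of the label 1 given $\tilde X=x$ are
$$g^*(x)=\rho\sum_{k\ne j}\kappa_{jk}\log\frac{x_k}{x_j}+\theta\,r(x_j)+\frac{\rho^2\kappa_{jj}}2-\rho\beta_j.\tag{4.1}$$
For a set $A$ of candidate neighbors, let $\mathcal G(A)$ consist of the functions
$$g(x)=\rho\sum_{k\in A}v_k\log\frac{x_k}{x_j}+\vartheta\,r(x_j)+v_0$$
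with real coefficients and at most $d$ nonzero $v_k$, $k\in A$. Choose $\hat g\in\mathcal G(A)$ within $1/n$ of the infimum of
$$\hat J(g)=\max_{g_1,g_2\in\mathcal G(A)}\bigg|\frac1n\sum_{i=1}^n\mathbb 1\big\{g_1(\tilde X^{(i)})>g_2(\tilde X^{(i)})\big\}\Big(I^{(i)}-\sigma\big(g(\tilde X^{(i)})\big)\Big)\bigg|.$$
Since $\hat J$ is continuous in the coefficients, we may take them rational, which makes the choice measurable. Let $\hat\kappa_{jk}$ be the coefficient $v_k$ of $\hat g$, and declare $\{j,k\}$ an edge if $|\hat\kappa_{jk}|>\kappa/2$.

Let $\hat H$ be the set of nodes whose average proportion in the sample exceeds $1/40$. We apply the rule in two stages and return all declared edges.

1. For each $j\notin\hat H$, let $A$ contain all other nodes.
2. For each $j\in\hat H$, let $A$ consist of $\hat H\setminus\{j\}$ and the neighbors of $j$ found in stage 1.

Only abundant parts can exhibit the cancellation in (3.3). Treating them last keeps their candidate sets bounded, which saves a factor $\log m$ in the leading term.

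## 5 Theoretical Properties

**Theorem 5 (Upper bound).** *Let $d\ge1$, $B\ge1$, $F\ge1$, $0<\kappa\le1$ and $m\ge2$. Suppose the true model lies in $\mathcal A$ and satisfies $\max_jf_j\le BF$. If*
$$n\ge C\kappa^{-2}\big(F^4+F^3\log m\big),$$
*then the estimator of Section 4 returns $E(\mathbf K)$ with probability at least $3/4$.*

The examples show that this bound is tight.

**Theorem 6 (Minimax sample sizes).** *Fix $d\ge5$ and $B\ge1$, and let $0<\kappa\le1/60$. Then $n^*(\mathcal M_{\rm I})=\infty$ for every $m\ge4$. There is an absolute constant $m_0$ such that, for $m\ge m_0$,*
$$n^*(\mathcal M_{\rm II})\asymp\frac{m^4}{\kappa^2},\qquad n^*(\mathcal M_{\rm III})\asymp\frac{m^2}{\kappa^2}.$$

Every distribution on $\Delta$ has $\max_j\|\log X_j\|_{\psi_1}\ge\log m$, because $-\sum_j\log x_j\ge m\log m$. Up to the constant $C_0$, the next theorem therefore covers all possible values of this norm.

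**Theorem 7 (Sub-exponential norms).** *Let $d,B,\kappa$ be as in Theorem 6 and let $m\ge m_0$. Let $\mathcal A_\psi$ be the set of models in $\mathcal A$ with $\max_j\|\log X_j\|_{\psi_1}\le\psi$. There is an absolute constant $C_0$ such that, for all $\psi\ge C_0\log m$,*
$$n^*(\mathcal A_\psi)\asymp\frac{\min\{\psi,m\}^4}{\kappa^2}.$$

For fixed $\kappa$, no estimator attains the order $\psi^2\log m$ uniformly over $\mathcal A_\psi$ anywhere in the range $C_0\log m\le\psi\le m$. At the lower end of that range, the minimax order is $\log^4m$.

**Corollary 8.** *Let $d,B,\kappa$ be as in Theorem 6 and let $m\ge m_0$. Let $\mathcal A^\circ$ be the set of models in $\mathcal A$ that have $\theta=0$ or have only attractive edges. Then $n^*(\mathcal A^\circ)\asymp\kappa^{-2}\log m$.*

Thus the one parameter that Aitchison's model adds to the logistic normal family can raise the dependence on $m$ from $\log m$ to $m^4$. By Example 2, two repulsive edges are enough for this to happen.

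**Remark 1.** Polynomial growth persists when $\eta$ is known. If $\beta$ is left unchanged in (3.2), then (3.3) becomes $e^{-\kappa t^2/2}$, and the proof of Lemma 3 gives $\theta$ in place of $\theta^2$ in the denominator. The lower bounds become $cm^2/\kappa^2$ under (II) and $cm/\kappa^2$ under (III). Example 1 already keeps $\eta$ fixed.

## 6 Discussion

Sparsity and bounded parameters do not guarantee polylogarithmic sample complexity for log–log models on the simplex. The sum-to-one constraint can focus many small contributions of $\beta$ on two parts. Their ratio then varies so little that their interaction is nearly undetectable. A polylogarithmic guarantee must exclude this behavior, and for $A^{m-1}$ models in $\mathcal A$ a polylogarithmic bound on the loads does so.

Several questions remain. Our estimator uses exhaustive search and nonconvex minimization, and we do not know whether a convex score matching method attains the same rates. We have not optimized the dependence on $d$ and $B$, nor studied classes with eigenvalue bounds. Finally, Example 3 lets some $\eta_j$ approach $-1$. The minimax rate under (III) with $\eta$ bounded away from $-\mathbf 1$ and repulsive edges allowed is open.

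## Appendix A: Proofs

We use Pinsker's and Fano's inequalities and the bound $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2). We also use two further results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Over a class of sets of VC dimension $V$, empirical and true probabilities differ by at most $C\sqrt{(V+s)/n}$ with probability at least $1-e^{-s}$. The sets $\{h>0\}$, for $h$ in a $k$-dimensional vector space of functions, have VC dimension at most $k$. Their pairwise intersections have VC dimension bounded in terms of $k$ (Devroye and Lugosi, 2001, Chapters 2–4).

### Proof of Lemma 1

Identify $\Delta$ with $\mathbb R^m/\mathbb R\mathbf 1$ through $x=e^y/\sum_ke^{y_k}$. Then $\tau_j^s$ is translation by $se_j$, and the model has Lebesgue density $q\propto e^{-U}$, where
$$U(y)=\tfrac12y^\top\mathbf Ky-\beta^\top y+\theta\log\sum_ke^{y_k}.\tag{A.1}$$
As $U$ is convex and $q$ is integrable, $q$ decays exponentially. The derivative $\partial_jU=(\mathbf Ky)_j-\beta_j+\theta x_j$ grows at most linearly. Integration by parts therefore gives $\mathbb E\,\partial_jU=0$, which is the first claim. It also gives
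$$\mathbb E(\partial_jU)^2=\mathbb E\,\partial_j^2U=\kappa_{jj}+\theta\,\mathbb E[X_j(1-X_j)]\le\kappa_{jj}+f_j.$$
The second claim follows from $\int|q(y-se_j)-q(y)|\,dy\le|s|\int|\partial_jq|=|s|\,\mathbb E|\partial_jU|$. ∎

### Proof of Lemma 2

Part (a) holds because $f_j\le\theta\le Bm$. Part (b) follows from the identity in Lemma 1.

For (c) and (d) we may assume $\theta>0$. Let $S\sim\mathrm{Gamma}(\theta,1)$ be independent of $X$, and put $G=SX$ and $Y=\log G$. Then $\mathbb EG_j=f_j$ and $\mathbf KY=\mathbf K\log X$. A change of variables shows that $Y$ has density proportional to $e^{-V}$ on $\mathbb R^m$, where
$$V(y)=\tfrac12y^\top\mathbf Ky-\beta^\top y+\sum_ke^{y_k}.$$
Both $Y$ and $G$ have moments of all orders.

(c) Integration by parts gives
$$m=\mathbb E\big[(Y-\mathbf 1\log B)^\top\nabla V(Y)\big]=\mathbb E[Y^\top\mathbf KY]+\sum_k\mathbb E\big[(Y_k-\log B)(e^{Y_k}-\beta_k)\big].$$
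Recall that $0<\beta_k\le B$. The product $(y-\log B)(e^y-\beta_k)$ is nonnegative for $y\ge\log B$. For $y<\log B$ it is at least $(y-\log B)e^y\ge-B/e$. Hence $\mathbb E[Y^\top\mathbf KY]\le2Bm$. By Lemma 1 and the Cauchy–Schwarz inequality for $\mathbf K$,
$$f_j\le B+\big(\kappa_{jj}\,\mathbb E[Y^\top\mathbf KY]\big)^{1/2}\le3B\sqrt m.$$

(d) Up to a constant factor, $\mathbb E\exp(-(e^s-1)G_j)$ is the integral of $e^{-V}$ with the term $e^{y_j}$ replaced by $e^{y_j+s}$. This integrand is log-concave in $(s,y)$. By Prékopa's theorem, the logarithm of the expectation is concave in $s\ge0$. It vanishes at $s=0$ and has right derivative $-f_j$ there. Thus
$$\mathbb Ee^{-\lambda G_j}\le(1+\lambda)^{-f_j},\qquad\lambda\ge0.$$
The right side is the Laplace transform of $\mathrm{Gamma}(f_j,1)$. Since $\log g=\int_0^\infty(e^{-\lambda}-e^{-\lambda g})\,d\lambda/\lambda$, we obtain
$$\mathbb EY_j\ge\Gamma'(f_j)/\Gamma(f_j)\ge\log f_j-1/f_j.$$
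Jensen's inequality gives $\mathbb EY_k\le\log f_k$. If all edges are attractive and $j$ has the largest load, Lemma 1 now yields
$$f_j=\beta_j+\sum_{k\ne j}|\kappa_{jk}|\,\mathbb E(Y_k-Y_j)\le B+\frac{\kappa_{jj}}{f_j}\le B+\frac B{f_j}.$$
Therefore $f_j\le B+1\le2B$. ∎

### Proof of Lemma 3

We have $\min\{t^2,|t|\}/10\le\log\cosh(t/2)\le t^2/8$. So the kernel of $\varphi_\theta$ has integral at least $c\theta^{-1/2}$, and its integral against $t^8$ is at most $C\theta^{-9/2}$. Hence $\mathbb E_\Pi D(T)^2\le C\theta^{-4}$.

The weights defining $P$ and $P'$ both lie between $1-\theta R-\kappa D(T)$ and 1. For large $\theta$ their $\Pi$-means are at least $1/2$, so $P\le2\Pi$ and $P'\le2\Pi$.

Let $W=e^{-\kappa D(T)}(1+R)^{4\kappa}$, so that $dP'/dP=W/\mathbb E_PW$. Since $1-\kappa D(T)\le W\le1+4\kappa R$,
$$\mathbb E_P(W-1)^2\le2\kappa^2\,\mathbb E_\Pi\big[D(T)^2+16R^2\big]\le C\kappa^2\theta^{-4}.$$
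In particular $\mathbb E_PW\ge1/2$ for large $\theta$. Therefore
$$\mathrm{KL}(P'\|P)\le\frac{\mathrm{Var}_PW}{(\mathbb E_PW)^2}\le C\kappa^2\theta^{-4}.$$
Additivity of KL and Pinsker's inequality complete the proof. ∎

### Proof of Lemma 4

In each example, expanding the quadratic form shows that $\kappa_{12}=0$, that all entries of $60\mathbf K$ and $60\mathbf K'$ are at most 60 in absolute value, and that the nonzero off-diagonal entries of $60\mathbf K$ are at least 1 in absolute value. The off-diagonal entries that depend on $\epsilon$ are $60\kappa_{34}=-4-2\epsilon$ in Example 1, and
$$60\kappa_{34}=-2+2\epsilon(1-\epsilon),\qquad60\kappa_{35}=2-2\epsilon,\qquad60\kappa_{45}=-4+2\epsilon$$
in Example 3. Including the edge $\{1,2\}$, the maximum degrees in the three examples are 3, 4 and 5. All entries of $\beta$ and $\beta'$ lie in $[-1,1]$. Thus (B.1)–(B.3) hold.

**(a)** Write $N=1/\epsilon$. Each $\ell_j$ is a linear combination, with coefficients $O(N)$, of the linear forms that are squared in Example 1. For $\ell_4$ this follows from
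$$\epsilon\ell_4=(\ell_1+\ell_3-\ell_4)-\ell_1-\big(\ell_3-(1+\epsilon)\ell_4\big),$$
and the other coordinates are then immediate. So $\lambda_{\min}(\mathbf K)\ge c_mN^{-2}$, and (I) holds for both models.

Let $\mu=(0,0,-2N^2-N,-2N^2,0,\dots,0)$. Then $60\mathbf K\mu=(-N,-N,0,-2,0,\dots,0)$, so $\beta-\mathbf K\mu=(N/60)(e_1+e_2)$. The $\nu$-density of $P$ is therefore proportional to
$$\phi(x)=\exp\big(-\tfrac12(\ell-\mu)^\top\mathbf K(\ell-\mu)\big)\,(4x_1x_2)^{N/60}.$$
Use the orthogonal projection of $\ell$ onto $\mathbf 1^\perp$ as a coordinate. Projection does not increase the norm of $\ell-\mu$, and $4x_1x_2\le\cosh(t/2)^{-2}$. Hence, for any $\delta>0$,
$$\int_{|t|>\delta}\phi\,d\nu\le C_mN^{m-1}\cosh(\delta/2)^{-N/30}.$$

For a lower bound on the total mass, let $\mu^*=(-\log2,-\log2,\mu_3,\mu_4,-\log N,\dots,-\log N)$. Then $\sum_je^{\mu_j^*}=1+O(m/N)$. Consider the compositions proportional to $e^{\mu^*+v}$ with $v\perp\mathbf 1$ and $\|v\|_2\le1/N$. They satisfy $\|\ell-\mu^*\|_\infty\le C_m/N$, so
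$$\int\phi\,d\nu\ge c_mN^{-(m-1)}\exp\big(-C_m(1+\log N)^2\big).$$
The two bounds show that $t\to0$ in $P$-probability as $N\to\infty$. Since $dP'/dP\propto e^{-\kappa t^2/2}$, bounded convergence gives $\mathrm{TV}(P,P')\to0$.

**(b)** For a tree edge $e$, let $u_e$ be the value of $\ell$ at the child minus its value at the parent. Let $\omega_e$ be 60 times the sum of $\beta_j$ over the nodes below $e$. In the coordinates $t,z_3,z_4,(u_e)$,
$$60\,\ell^\top\mathbf K\ell=\frac{t^2}2+10z_3^2-12z_3z_4+4z_4^2+20\sum_eu_e^2,$$
$$60\sum_{j\ge3}\beta_jz_j=10Lz_3-8Lz_4+\sum_e\omega_eu_e.$$
The quadratic form is positive definite in these $m-1$ log-contrasts, and $\theta=L/30\ge4\kappa$. So both models satisfy (II).

Let $\Pi$ be the law obtained by omitting $(1+R)^{-\theta}$ from (3.1). Under $\Pi$ the following are independent:

- $t$, with density $\varphi_\theta$;
- $(z_3,z_4)$, Gaussian with means $(-2L,-5L)$ and variances $(60,150)$;
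- the increments $u_e\sim\mathcal N(\omega_e/20,3)$.

The number of leaves below an edge halves at each level. Thus the means of the $u_e$ sum to a number in $[0,L]$ along any downward path from node 3, and to a number in $[-L,0]$ along any downward path from node 4. These paths have at most $2\log_2m$ edges. So every $z_j$, $j\ge3$, is Gaussian under $\Pi$ with
$$-6L\le\mathbb E_\Pi z_j\le-L,\qquad\mathrm{Var}_\Pi z_j\le150+6\log_2m.$$
Since $L\ge200\log m$,
$$\mathbb E_\Pi R^2\le m^2\max_j\mathbb E_\Pi e^{2z_j}\le m^2\exp(-2L+300+12\log_2m)\le m^{-4}\le\theta^{-4}.$$
Lemma 3 gives the bound on total variation.

For the norms, note that
$$|\ell_j|\le1+|t|+\log(1+R)+|z_j|,$$
where the last term is omitted for $j\le2$. Under $\Pi$, the variable $|t|$ is stochastically smaller than $|\mathcal N(0,120)|$, and $\mathbb Ee^{\log(1+R)}\le2$. Both terms thus have bounded $\psi_1$-norm. Also $\|z_j\|_{\psi_1}\le6L+(150+6\log_2m)^{1/2}\le7L$. Passing from $\Pi$ to $P$ or $P'$ at most doubles each norm, by Lemma 3.

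**(c)** The quadratic form is a sum of squared log-contrasts, and $\beta,\beta'\succ0$. So both models satisfy (III). In this part, write $\theta=\mathbf 1^\top\beta^0=p+1/3$, where $p=L/6$.

*Coordinates.* Put $\Lambda=1+1/\epsilon$ and
$$\zeta=\epsilon(z_4-z_3),\qquad\xi_1=z_3-z_4+z_5,\qquad\xi_2=z_5-z_4+\zeta,\qquad s_i=\frac{z_{a_i}-z_{b_i}}{2\Lambda}.$$
Let $w$ collect $\xi_1$, $\xi_2$, the tree increments $u_e$, and the $2N$ log-contrasts squared in the last sum of Example 3. Then $(t,w,\zeta,s)$ is a linear coordinate system, with
$$z_3=\zeta+\xi_1-\xi_2,\qquad z_4=\Lambda\zeta+\xi_1-\xi_2,\qquad z_5=(\Lambda-1)\zeta+\xi_1.$$
Moreover $z_{c_i}$, $z_{a_i}$ and $z_{b_i}$ equal $\Lambda\zeta$, $\Lambda(\zeta+s_i)$ and $\Lambda(\zeta-s_i)$, respectively, plus linear functions of $w$ that do not depend on $\epsilon$.

By (3.1), the density of $P$ in these coordinates is proportional to
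$$\varphi_\theta(t)\,\gamma(w)\,e^{p\zeta}\,(1+R)^{-\theta}\prod_jx_j^{\epsilon^2}.\tag{A.2}$$
For $P'$ there is the additional factor (3.3). Here $\gamma$ is a product Gaussian density that does not depend on $\epsilon$. Under $\gamma$, both $\xi_1$ and $-\xi_2$ are $\mathcal N(5L,30)$. The $u_e$ have variance 3, and their means sum to at most $L$ along any downward path.

*The limit $\epsilon\to0$.* Let $h=\zeta+\max_i|s_i|$. Let $R_0$ be the contribution to $R$ of node 3 and the nodes in its tree, including the at most two extra nodes. As a function of the new coordinates, $R_0$ does not depend on $\epsilon$. At a fixed point, $R\to R_0$ if $h<0$ and $R\to\infty$ if $h>0$. Also $\prod_jx_j^{\epsilon^2}\to1$, because each $\ell_j$ is $O(1/\epsilon)$.

To dominate the kernels, put $M=C_m(1+|t|+\|w\|_2)$ and $h_+=\max\{h,0\}$. Then
$$\log(1+R)\ge\max\{0,\Lambda h-M\}\ge h_+-M.$$
Since $\theta-4\kappa\ge p+1/4$, both kernels are at most
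$$\varphi_\theta(t)\,\gamma(w)\,e^{(p+1/4)M}\cdot\exp\Big(ph-(p+\tfrac14)h_+-p\max_i|s_i|\Big).$$
The first factor is integrable in $(t,w)$ because of the Gaussian tails. The second is integrable in $(h,s)$, and hence in $(\zeta,s)$.

By dominated convergence, the two laws of $(t,w,\zeta,s)$ converge in total variation to the pair in Lemma 3, with $R_0$ in place of $R$ and
$$d\Pi\propto\varphi_\theta(t)\,\gamma(w)\,e^{p\zeta}\,\mathbb 1\{h<0\}\,dt\,dw\,d\zeta\,ds.$$

*The moment condition.* Integrating out $s$ gives the factor $(2|\zeta|)^N$ on $\zeta<0$. So under $\Pi$, the variable $-\zeta$ is Gamma with shape $N+1$ and rate $p$, independently of $(t,w)$. For large $m$ we have $N\ge m/4\ge4L^2$ and $L\ge12$, whence
$$\mathbb E_\Pi e^{2\zeta}=(1+12/L)^{-N-1}\le e^{-6N/L}\le e^{-24L}.$$
At most $2L+2$ nodes contribute to $R_0$. For each of them, $z_j-\zeta$ is a Gaussian function of $w$ with mean at most $11L$ and variance at most $66+3\log_2L$. Thus, for large $m$,
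$$\mathbb E_\Pi R_0^2\le(2L+2)^2\exp(-2L+132+6\log_2L)\le\theta^{-4}.$$
Lemma 3 applies, and $\theta\ge\sqrt m/48$. For each $\epsilon$ the change of coordinates is the same bijection for $P$ and $P'$, so it preserves total variation. The claim follows. ∎

### Proof of Theorem 5

Lemma 1 and the choice of $\rho$ give
$$\mathrm{TV}(\tau_k^sX,X)\le10^{-3}|s|/\rho\qquad\text{for all }k\text{ and }s.\tag{A.3}$$
Fix a node $j$, a deterministic set $A^+\supseteq\mathrm{nb}(j)$ not containing $j$, and $\delta\in(0,1)$. Put
$$\alpha=C\sqrt{\log\big((|A^+|+2)/\delta\big)/n}$$
with $C$ large, so that in particular $\alpha\ge1/n$. Suppose that $\alpha\le10^{-5}$. We first show that, with probability at least $1-\delta$ and simultaneously for all $A$ with $\mathrm{nb}(j)\subseteq A\subseteq A^+$,
$$\max_{k\in A}|\hat\kappa_{jk}-\kappa_{jk}|\le\begin{cases}C\alpha\rho^{-3}&\text{if }\mathbb EX_j\le1/20,\\ C\alpha\rho^{-4}&\text{in all cases.}\end{cases}\tag{A.4}$$

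*Step 1: fitted probabilities.* In the notation of (A.1), the densities of $\tilde X$ given the labels 1 and 0 are $q(y)$ and $q(y+\rho e_j)$. The log-odds are therefore $U(y+\rho e_j)-U(y)$, which is (4.1). In particular $g^*\in\mathcal G(A)$. Let $\tilde P$ be the law of $(\tilde X,I)$.

For $S\subseteq A^+$ with $|S|\le3d$, let $\mathcal F_S$ be the span of $1$, $r(x_j)$ and $\log(x_k/x_j)$, $k\in S$. The events $\{h>0,\ h'>0\}$ and $\{h>0,\ I=1\}$, for $h,h'\in\mathcal F_S$, form a class whose VC dimension is bounded in terms of $d$. There are at most $(|A^+|+1)^{3d}$ sets $S$. So with probability at least $1-\delta$, all these events have empirical probability within $\alpha$ of their $\tilde P$-probability. Fix a sample for which this holds.

Let $J$ be the population version of $\hat J$. The representation $\sigma(g)=\int_0^1\mathbb 1\{g>\sigma^{-1}(u)\}\,du$ gives $|\hat J-J|\le2\alpha$ on $\mathcal G(A)$. As $J(g^*)=0$, we get $J(\hat g)\le4\alpha+1/n\le5\alpha$. Taking $(g_1,g_2)$ to be $(\hat g,g^*)$ and then $(g^*,\hat g)$ yields
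$$\mathbb E_{\tilde P}|\sigma(\hat g)-\sigma(g^*)|\le10\alpha.$$

*Step 2: five points with small error.* Let $h=\hat g-g^*$ and $\lambda=10^5\alpha\le1$. Since $\sigma'\ge1/10$ on $[-2,2]$, Markov's inequality gives
$$\tilde P(|h|>\lambda,\ |g^*|\le1)\le10^{-3}.$$
Also $\mathbb E_{\tilde P}|2\sigma(g^*)-1|=\mathrm{TV}(\tau_j^{-\rho}X,X)\le10^{-3}$, and $|2\sigma(g^*)-1|>1/3$ when $|g^*|>1$. Hence $\tilde P(|h|>\lambda)\le0.004$. The law of $X$ is at most twice that of $\tilde X$, so a fresh observation satisfies $\Pr(|h(X)|>\lambda)\le0.008$.

Fix $k\in A$. By (A.3) and a union bound, with probability at least $0.9$ a fresh observation $x$ satisfies $|h|\le\lambda$ at all five points
$$x,\qquad\tau_j^\rho x,\qquad\tau_j^{2\rho}x,\qquad\tau_j^{3\rho}x,\qquad\tau_k^\rho x.$$
Choose one such $x$. If $\mathbb EX_j\le1/20$, Markov's inequality lets us also require $x_j\le1/10$.

*Step 3: the nonlinear coefficient.* Let $\vartheta$ be the coefficient of $r(x_j)$ in $h$, and let $u=\sigma^{-1}(x_j)$. The map $s\mapsto h(\tau_j^sx)$ is an affine function plus
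$$\vartheta\big[\log(1+e^{u+s+\rho})-\log(1+e^{u+s})\big].$$
Take its second and third differences with step $\rho$ at $s=0$. By the mean value theorem for finite differences, there are $u',u''\in[u,u+4\rho]$ with
$$|\vartheta|\rho^3|\sigma''(u')|\le4\lambda,\qquad|\vartheta|\rho^4|\sigma'''(u'')|\le8\lambda.$$
Now
$$\sigma''=\sigma'(1-2\sigma),\qquad\sigma'''=\tfrac12\sigma'\big(3(1-2\sigma)^2-1\big).$$
On $[u,u+4\rho]$ we have $\sigma'\ge x_j(1-x_j)/2$, and $1-2\sigma$ is within $0.002$ of $1-2x_j$. If $|1-2x_j|\ge1/4$, then $|\sigma''(u')|\ge x_j(1-x_j)/10$. Otherwise $|\sigma'''(u'')|\ge x_j(1-x_j)/10$. Consequently
$$|\vartheta|\,x_j(1-x_j)\le\begin{cases}40\lambda\rho^{-3}&\text{if }x_j\le1/10,\\ 80\lambda\rho^{-4}&\text{in all cases.}\end{cases}\tag{A.5}$$

*Step 4: the interaction.* The map $\tau_k^\rho$ adds $\rho$ to $\log(x_k/x_j)$ and fixes every other $\log(x_l/x_j)$. It changes $x_j$ by at most $(e^\rho-1)x_jx_k\le(e^\rho-1)x_j(1-x_j)$. The function $r$ is $(e^\rho-1)$-Lipschitz on $[0,1]$, and $(e^\rho-1)^2\le2\rho^2$. Since $|h(\tau_k^\rho x)-h(x)|\le2\lambda$,
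$$\rho^2|\hat\kappa_{jk}-\kappa_{jk}|\le2\lambda+2\rho^2|\vartheta|\,x_j(1-x_j).$$
Together with (A.5), this proves (A.4).

*Step 5: the graph.* Let $H=\{j:\mathbb EX_j>1/80\}$, a deterministic set of fewer than 80 nodes. Since $n\ge C\log m$, Hoeffding's inequality shows that with probability at least $19/20$ all average proportions are within $1/80$ of their means. On that event, $\hat H\subseteq H$ and every $j\notin\hat H$ has $\mathbb EX_j\le1/20$.

Apply (A.4) to each $j$ with $\mathbb EX_j\le1/20$, taking $A^+$ to be all other nodes and $\delta=1/(20m)$. The error is at most $CF^{3/2}\sqrt{\log m/n}$.

Apply it also to each $j\in H$, taking $A^+=(H\setminus\{j\})\cup\mathrm{nb}(j)$ and $\delta=1/1600$. The error is at most $CF^2/\sqrt n$.

Under the assumed sample size, $\alpha\le10^{-5}$ in every application and both errors are below $\kappa/2$. All of these events hold together with probability at least $17/20$. Stage 1 then finds exactly the edges with an endpoint outside $\hat H$. Each candidate set in stage 2 therefore lies between $\mathrm{nb}(j)$ and the corresponding $A^+$. So stage 2 finds the remaining edges and declares no false ones. ∎

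### Proof of Theorems 6 and 7

The upper bounds follow from Theorem 5 and Lemma 2. Take $F=m$ for $\mathcal M_{\rm II}$, $F=3\sqrt m$ for $\mathcal M_{\rm III}$, and $F=\min\{m,1+(d+1)\psi\}$ for $\mathcal A_\psi$. In each case $\log m\le F$, so the term $F^4$ dominates.

For the lower bounds, suppose an estimator succeeds with probability at least $3/4$ under two models with different graphs. Then their $n$-fold products have total variation distance at least $1/2$.

By Lemma 4(a), this is impossible in $\mathcal M_{\rm I}$ for any $n$, since $\epsilon$ may be arbitrarily small. By Lemma 4(c), success over $\mathcal M_{\rm III}$ requires $n\ge cm^2/\kappa^2$.

Finally, put $C_0=400C_1$, and let $L$ be the largest power of two not exceeding $\min\{\psi,m\}/C_1$. For large $m$ we have $200\log m\le L\le m/5$. By Lemma 4(b), both models of Example 2 lie in $\mathcal M_{\rm II}\cap\mathcal A_\psi$, and success under both requires
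$$n\ge cL^4/\kappa^2\ge c\min\{\psi,m\}^4/\kappa^2.$$
This proves the lower bound in Theorem 7. The choice $\psi=m$ gives the one for $\mathcal M_{\rm II}$. ∎

### Proof of Corollary 8

The upper bound follows from Theorem 5 and Lemma 2(d).

For the lower bound, let $P_0$ be uniform on $\Delta$. For $j<k$, let $P_{jk}\in\mathcal A^\circ$ have $\beta=\mathbf 1$ and $\mathbf K=\kappa(e_j-e_k)(e_j-e_k)^\top$. Then $dP_{jk}/dP_0\propto W=e^{-\kappa T^2/2}$, where $T=\log(X_j/X_k)$ is standard logistic under $P_0$. Since $0\le1-W\le\kappa T^2/2$,
$$\mathrm{KL}(P_{jk}\|P_0)\le\frac{\mathrm{Var}_{P_0}W}{(\mathbb E_{P_0}W)^2}\le C\kappa^2.$$
By Fano's inequality, the average error over these models is at least $1-(Cn\kappa^2+\log2)/\log\binom m2$. For large $m$, this exceeds $1/4$ unless $n\ge c\kappa^{-2}\log m$. ∎
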